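\documentclass[10pt, conference]{IEEEtran}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of a Corrected Delay Formula for Unicast Random Linear Coding over an Infinite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable queue with Bernoulli arrivals, served over a memoryless erasure channel with instant feedback. Packets are encoded in bulks of at most $K$ over an infinite field. Ravanbakhsh, Barbero, and Ytrehus expressed the average delay of this scheme in terms of the distribution of the bulk size. Their formula, as printed in the arXiv version of their paper, lacks a division by the mean bulk size, and it is false unless $K=1$ or the channel is lossless. We give a short proof of the corrected formula, for every $K$ and every stable arrival rate. The proof follows one random walk and one counter, and needs no comparison with a retransmission protocol.
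\end{abstract}

\section{Introduction}
Consider a \emph{sender} that stores randomly arriving packets and forwards them to a \emph{receiver} over a lossy channel. The sender may repeat each packet until it gets through. Alternatively, it may group waiting packets into a \emph{bulk} and send random linear combinations of them until the bulk can be decoded. Over an infinite field every received combination is useful, so coding costs no throughput. It does cost delay, because all packets of a bulk stay in the system until the last combination has been received.

Ravanbakhsh, Barbero, and Ytrehus \cite{RBY} studied this cost in the queueing model of Shrader and Ephremides \cite{SE}. Their main theorem is a formula for the average delay.

\subsection{Contributions of this work}
Theorem~1 of \cite{RBY} cannot be proved as printed, since a normalizing factor is missing. We prove the corrected formula (Theorem~\ref{th:main}) in the same model, for every maximum bulk size and every arrival rate below the success probability of the channel. Corollary~\ref{co:printed} determines exactly when the printed formula holds.

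The proof rests on one observation. The number of packets at the sender is the sum of a simple random walk and a counter, and the counter runs through $0,1,\ldots,k-1$ while a bulk of size $k$ is served. The argument of \cite{RBY} couples two protocols by induction, splits the delay of each packet into an artificial waiting time and an artificial service time, and imports the known delay of retransmission. We need none of these steps, and the delay of retransmission comes out as a special case. The only outside tools are textbook facts about Markov chains.

\subsection{Related work}
The closest work is \cite{RBY}, and we know of no other derivation of its formula. The idea of expressing the delay through the bulk distribution belongs to that paper, and our sum $0+1+\cdots+(k-1)$ is the counterpart of a sum that appears there.

The random walk is the backlog in degrees of freedom, also called the \emph{virtual queue}. Sundararajan, Shah, and M\'{e}dard \cite{SSM} use this walk and its geometric stationary distribution to analyze online coding schemes. Our counting uses two classical principles: Little's law \cite{Little}, and the fact that independent Bernoulli trials see time averages (see \cite{Takagi}). What we add is the remark that, for coding in bulks, the mean gap between the real and the virtual queue can be counted exactly.

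Bulk service models of coding have also been treated with generating functions, in \cite{SE} for the present model and in \cite{LMS} for half-duplex links.

\subsection{Outline}
Section~\ref{sec:bg} describes the model and recalls the earlier formulas. Section~\ref{sec:nr} contains the theorem and its proof, followed by two corollaries, the passage from finite to infinite fields, and an example. Section~\ref{sec:sum} concludes.

\section{Background}
\label{sec:bg}
We use the model of \cite{RBY,SE} and, where possible, the notation of \cite{RBY}.

\subsection{Notation and model description}
Time is divided into slots $t=1,2,\ldots$. The model has the following parts.
\begin{enumerate}
\item The \emph{sender} has an unbounded buffer, which is initially empty.
\item The \emph{source} injects $L_t\in\{0,1\}$ packets at the start of slot $t$, where $\Pr\{L_t=1\}=\lambda$.
\item The \emph{channel} carries one transmission per slot. A transmission in slot $t$ succeeds if $C_t=1$ and is lost if $C_t=0$, where $\Pr\{C_t=1\}=q$. The sender learns the outcome within the slot. All the variables $L_t$ and $C_t$ are independent, and $0<\lambda<q\leq1$.
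\item The \emph{protocol} RLC($K,\mathbb{F}$), for an integer $K\geq1$ and a field $\mathbb{F}$, acts in each slot after the arrival, if any.
\begin{itemize}
\item If no bulk is in service and $n\geq1$ packets are present, the oldest $\min\{n,K\}$ of them become the new bulk.
\item If a bulk is in service, a random linear combination of its packets is transmitted.
\item If the bulk can now be decoded, its packets are delivered and leave the sender.
\end{itemize}
\end{enumerate}
As in the proofs of \cite{RBY}, coding over the infinite field $\mathbb{F}_\infty$ means that a bulk of size $k$ is decoded at its $k$-th successful transmission.

The \emph{delay} of a packet is the number of slots from its arrival to its delivery, both included. We write $D_{RLC}$ for the limit, as $n\to\infty$, of the average delay of the first $n$ packets. We write $B_k$ for the limiting fraction of bulks that have size $k$. The existence of these limits is part of the theorem.

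\subsection{Prior work}
\subsubsection{Basic retransmission}
Retransmission is the case $K=1$. Its average waiting time and average delay are \cite{Takagi}
\begin{equation}
\label{eq:RE}
W_{RE}=\frac{\lambda(1-q)}{q(q-\lambda)},\qquad
D_{RE}=W_{RE}+\frac1q=\frac{1-\lambda}{q-\lambda}.
\end{equation}
In our proofs, $W_{RE}$ and $D_{RE}$ are only abbreviations for these expressions.

\subsubsection{Random linear coding}
Theorem~1 of \cite{RBY} (we refer throughout to the arXiv version) asserts for RLC($K,\mathbb{F}_\infty$) that
\begin{equation}
\label{eq:printed}
D_{RLC}=W_{RE}+\frac{\sum_{k=1}^K k(k+1)B_k}{2q}.
\end{equation}
The second term arises from the value $(k+1)/(2q)$ for a packet in a bulk of size $k$, taken with weight $kB_k$. These weights have the right proportions, but they add up to the mean bulk size, which in general exceeds one.

\subsubsection{Markov chains}
An irreducible Markov chain on a countable set has a stationary distribution if and only if some state has finite mean return time. In that case the \emph{ergodic theorem} holds: the time average of an integrable function of the state converges almost surely to its stationary mean \cite[Ch.~3]{Bremaud}. We always restrict a chain to the states that it can reach, and we write $\overline{X}=\lim_{T\to\infty}\frac1T\sum_{t=1}^TX_t$.

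\section{New results}
\label{sec:nr}
Observe the system just before slot $t$. Let $Q_t$ be the number of packets at the sender, including those in service. Let $R_t$ be the number of combinations received so far for the unfinished bulk, with $R_t=0$ if there is no such bulk. We will find the average of $Q_t$ by treating the \emph{counter} $R_t$ and the \emph{backlog} $V_t=Q_t-R_t$ separately.

\subsection{Coding in a field of infinite size}
\begin{theorem}
\label{th:main}
Let $K\geq1$ and $0<\lambda<q\leq1$. For RLC($K,\mathbb{F}_\infty$), the limits $B_k$ and $D_{RLC}$ exist and are constant almost surely, and
\begin{equation}
\label{eq:main}
D_{RLC}=W_{RE}+\frac{\sum_{k=1}^K k(k+1)B_k}{2q\sum_{k=1}^K kB_k}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{The backlog.} An unfinished bulk of size $k$ has $R_t<k\leq Q_t$. So $V_t\geq0$, with equality exactly when the sender is empty. A successful transmission either raises $R$ by one, or completes a bulk of size $k$ and lowers $Q$ by $k$ and $R$ by $k-1$. In both cases $V$ drops by one. Hence
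\begin{equation}
\label{eq:walk}
V_{t+1}=\max\{V_t+L_t-C_t,\,0\}.
\end{equation}
This walk steps up with probability $u=\lambda(1-q)$ and, when positive, down with probability $d=q(1-\lambda)>u$. The balance equations $u\pi_i=d\pi_{i+1}$ give a geometric stationary distribution with ratio $u/d$, so
\begin{equation}
\label{eq:V}
\overline{V}=\frac{u}{d-u}=\frac{\lambda(1-q)}{q-\lambda}.
\end{equation}

In particular, the sender returns to the empty state in finite mean time. The ergodic theorem therefore applies to the chain formed by $Q_t$, $R_t$, $L_t$, $C_t$, and the size of the unfinished bulk. It shows that bulks of size $k$ are delivered at some constant long-run rate $\nu_k$ per slot. It also gives $\overline{CR}=q\overline{R}$, because $C_t$ is independent of $R_t$.

\emph{The count.} We have
\begin{align}
\lambda&=\textstyle\sum_k k\,\nu_k,\label{eq:c1}\\
q\overline{R}&=\textstyle\sum_k \binom{k}{2}\nu_k,\label{eq:c2}\\
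\lambda(D_{RLC}-1)&=\overline{V}+\overline{R}.\label{eq:c3}
\end{align}
Indeed, (\ref{eq:c1}) says that each packet belongs to one bulk. Equation (\ref{eq:c2}) holds because $R_t$ reads $0,1,\ldots,k-1$ at the $k$ successes of a bulk of size $k$, so that this bulk contributes $\binom k2$ to $\sum_tC_tR_t$. Equation (\ref{eq:c3}) is Little's law: a packet with delay $j$ contributes $j-1$ to $\sum_tQ_t$. All three counts are exact over slots $1,\ldots,T$ whenever slot $T$ leaves the sender empty, and we divide by $T$ and let $T\to\infty$. (Such $T$ have positive frequency, so the ratio of consecutive ones tends to one. As the totals are monotone, the limits hold without restriction to these $T$.)

By (\ref{eq:V})--(\ref{eq:c3}) and (\ref{eq:RE}),
\begin{equation}
\label{eq:excess}
D_{RLC}=1+\frac{\overline{V}}{\lambda}+\frac{\overline{R}}{\lambda}
=W_{RE}+\frac1q+\frac{\sum_k\binom k2\nu_k}{q\sum_k k\,\nu_k}.
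\end{equation}
This is (\ref{eq:main}), since $B_k=\nu_k/\sum_j\nu_j$ and $k+\binom k2=k(k+1)/2$.
\end{IEEEproof}

\begin{corollary}
\label{co:printed}
Under the assumptions of Theorem~\ref{th:main}, formula (\ref{eq:printed}) is correct if $K=1$ or $q=1$. In all other cases it strictly overestimates the delay.
\end{corollary}
\begin{IEEEproof}
The second terms of (\ref{eq:printed}) and (\ref{eq:main}) differ by the factor $\sum_kkB_k$. If $K=1$ or $q=1$, every bulk has size one and the factor is one. Otherwise, start from an empty sender, let packets arrive in three consecutive slots, and let the first transmission fail and the second succeed. Then a bulk of size two is formed in the third slot. This pattern has positive probability, so $B_2>0$ by the ergodic theorem, and the factor exceeds one.
\end{IEEEproof}

The next bound takes the place of Corollary~1 of \cite{RBY}, which was derived from (\ref{eq:printed}).

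\begin{corollary}
\label{co:ratio}
Under the assumptions of Theorem~\ref{th:main},
\[
D_{RE}\leq D_{RLC}\leq D_{RE}+\frac{K-1}{2q}.
\]
For fixed $K$ and $q$, the ratio $D_{RLC}/D_{RE}$ tends to one as $\lambda$ increases to $q$.
\end{corollary}
\begin{IEEEproof}
Use $0\leq\binom k2\leq k(K-1)/2$ in (\ref{eq:excess}). If $q<1$, then $D_{RE}\to\infty$ as $\lambda\to q$. If $q=1$, both delays equal one.
\end{IEEEproof}

\subsection{Coding over a finite field}
In \cite{RBY}, $\mathbb{F}_\infty$ is introduced as a limit of finite fields. For completeness we check that (\ref{eq:main}) also holds in that sense. This check is not used in the proof above. Each coefficient vector is drawn uniformly and independently, and the zero vector may be either allowed or excluded.

\begin{proposition}
Fix $K\geq1$ and $0<\lambda<q\leq1$. As $|\mathbb{F}|\to\infty$, the average delay and the bulk distribution of RLC($K,\mathbb{F}$) converge to those of RLC($K,\mathbb{F}_\infty$).
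\end{proposition}
\begin{IEEEproof}
Let $R_t$ now be the rank of the combinations received for the unfinished bulk. A random coefficient vector lies in a given proper subspace with probability at most $1/|\mathbb{F}|$. So a transmission in slot $t$ raises the rank with a probability $p_t$ that depends only on the current rank and bulk size, and $q(1-1/|\mathbb{F}|)\leq p_t\leq q$. Put $p_t=q$ in idle slots and for $\mathbb{F}_\infty$. For all fields, use the same arrivals and the same independent uniform variables $U_t\in(0,1)$, and let a transmission raise the rank when $U_t\leq p_t$. Then (\ref{eq:walk}) holds with the indicator of $U_t\leq p_t$ in place of $C_t$.

Fix $q'\in(\lambda,q)$. Let $V'_t$ be the walk (\ref{eq:walk}) driven by the indicators of $U_t\leq q'$, with $V'_1=0$, and let $\tau$ be the first $T\geq1$ with $V'_{T+1}=0$. For all large fields $p_t\geq q'$, and hence $V_t\leq V'_t$.

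Cut time into cycles after each slot that leaves the sender empty. The first cycle ends by slot $\tau$. Its total delay, its number of packets, and its number of bulks of each size are all at most $\sum_{t\leq\tau}(V'_t+K)$, which has finite mean $(\overline{V'}+K)E[\tau]$. Almost surely no $U_t$ equals $q$, so the first cycle coincides with that of $\mathbb{F}_\infty$ once the field is large enough. The means of these cycle totals therefore converge, by dominated convergence. Since the cycles are independent and identically distributed, the average delay and the $B_k$ are ratios of such means, with denominators at least $\lambda$.
\end{IEEEproof}

\subsection{A numerical example}
Take $K=2$, $q=1/2$, and $\lambda=3/8$, so that $W_{RE}=3$ and $D_{RE}=5$. To find the bulk distribution over $\mathbb{F}_\infty$ we use the method of \cite{SE}. Let $P_i$ be the stationary probability that $i$ packets are present when the sender inspects its queue after a delivery. By \cite[eq.~(2)]{RBY},
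\[
\sum_{i\geq0}P_iz^i=A\,\frac{P_0(z^2-A)+P_1(z^2-zA)}{z^2-A^2},
\]
where $A=(5+3z)/(11-3z)$. The denominator vanishes at $z=-1/3$, which forces $P_0=P_1$. Letting $z\to1$ then gives $P_0=1/3$. Thus $B_1=P_0+P_1=2/3$ and $B_2=1/3$.

Theorem~\ref{th:main} gives $D_{RLC}=11/2$. Formula (\ref{eq:printed}) gives $19/3$, which exceeds even the upper bound $6$ of Corollary~\ref{co:ratio}.

\section{Consequences/Implications}
\label{sec:sum}
In this model, the extra delay caused by coding over an infinite field is $\overline{R}/\lambda$: the average number of combinations that the receiver holds for an undecoded bulk, divided by the arrival rate. The rest of the delay is determined by the walk (\ref{eq:walk}), which does not depend on $K$. This explains why the waiting time of retransmission appears in a formula for coding.

As in \cite{RBY}, the formula takes the bulk distribution as an input, and evaluating it numerically still requires a computation such as that of \cite{SE}. Over a fixed finite field the steps of the backlog depend on the rank and the bulk size, and the argument does not give an exact formula.

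\end{document}
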